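# Passive-Aggressive Updates Are Minimax for Total Movement

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive-aggressive (PA) update makes the shortest move that fits the current example. We ask whether a learner that plans ahead can fit each example as it arrives while moving less in total. When the dimension is at least the number of rounds, it cannot: the worst-case total movement of PA equals the minimax value exactly, even against randomized learners. For regression and uniclass this holds for every horizon and every schedule by which the target may drift. For classification it holds for every horizon and margin, with a fixed target. It follows that the optimal dimension-free competitive ratio for chasing balls, against a player whose balls are smaller by a factor $\theta$, is $1/\sqrt{1-\theta^2}$. We also locate, up to a logarithmic factor, the dimension below which planning helps, and we find the optimal ratio when loss is charged in place of movement.

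## 1 Introduction

Crammer, Dekel, Shalev-Shwartz and Singer [11] treat online classification, regression and uniclass prediction with one update. On round $t$ the learner holds $\mathbf w_t\in\mathbb R^n$, receives an example $\mathbf z_t$, and suffers the loss $\ell_\epsilon(\mathbf w_t;\mathbf z_t)=[\delta(\mathbf w_t;\mathbf z_t)-\epsilon]_+$, where the discrepancy $\delta$ is given in Table 1. Their PA algorithm then moves to the nearest vector satisfying

$$\ell_\epsilon(\mathbf w_{t+1};\mathbf z_t)=0. \tag{1}$$

We call any online algorithm that always satisfies Eq. (1) *aggressive*. It may use randomization and unlimited memory. Its *movement* is

$$M=\sum_{t=1}^T\|\mathbf w_{t+1}-\mathbf w_t\| .$$

In classification and regression we scale the instances so that $\|\mathbf x_t\|\le1$. For unit-norm instances, and always for uniclass, the movement of PA equals its cumulative loss.

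PA minimizes each term of $M$ with no regard for later terms. Does it also minimize the sum? There is reason to doubt it. PA stops on the boundary of the constraint, where the next example can easily dislodge it, and it forgets all earlier examples. Indeed, in the plane it can be worse than another aggressive algorithm by an arbitrarily large factor.

We show that in high dimension, as when kernels are used, foresight gains nothing in the worst case. The competing algorithm may be told the horizon, the accuracy $\epsilon^\star\le\epsilon$ with which a comparator fits the data, and how far the comparator may move on each round. PA uses none of this information and has the best possible guarantee for all values of these parameters simultaneously. For classification we prove this only for a fixed comparator.

| Problem | Discrepancy $\delta$ | Comparator | Minimax movement, attained by PA |
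|---|---|---|---|
| Classification ($\epsilon=-1$) | $-y(\mathbf w\cdot\mathbf x)$ | fixed, margin $1$, norm $\le R$ | $2R^2-1$ |
| Regression | $\lvert y-\mathbf w\cdot\mathbf x\rvert$ | fixed, within $R$ of $\mathbf w_1$ | $(R^2-\eta^2)/(2\eta)$ |
| Uniclass | $\lVert\mathbf x-\mathbf w\rVert$ | fixed, within $\epsilon^\star$ of $\mathbf w_1$ | $\epsilon\ln(\epsilon/(2\eta))$ |
| Uniclass | $\lVert\mathbf x-\mathbf w\rVert$ | drifting | competitive ratio $1/\sqrt{1-\theta^2}$ |

Table 1: Limiting values as the horizon and dimension grow, with $\eta=\epsilon-\epsilon^\star$ and $\theta=\epsilon^\star/\epsilon$. Parameter ranges are given in Secs. 4 and 5.

**Related work:** The analysis in [11] gives upper bounds on the loss of PA. Minimizing $M$ under Eq. (1) is a case of convex body chasing, introduced by Friedman and Linial [13]. Its competitive ratio is $O(n)$ [3, 16] and $\Omega(n)$ [10], and is $\Theta(\sqrt n)$ for nested bodies [9]. Bhattacharya et al. [5] relax the online player's constraints, as $\epsilon>\epsilon^\star$ does here, for packing and covering constraints in $\ell_1$. Bereg et al. [4] study a related trade-off between the speed of a moving center and its covering radius.

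Some exact optimality results are known. The Steiner point is optimal among memoryless selectors for a version of nested chasing [7]. Goel et al. [14] and He et al. [15] find exact competitive ratios for chasing functions with squared movement. The lower bound in [15], like ours, shows that every algorithm pays at least the cost of a reference path. To our knowledge, it was not known that greedy projection is exactly minimax for the present problems.

We borrow several techniques. Hiding a sign in each new coordinate goes back to [13], and adversaries that use orthogonal directions give exact minimax regret in [1]. Writing an algorithm's worst case as a finite program is in the spirit of [12]. The upper bound in Corollary 5 is the distance-and-angle argument of [2, 8]. Our main step is to show that the optimality conditions of PA's own worst case are just the conditions needed to impose that worst case on every other algorithm.

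## 2 A Unified Geometry

Until Sec. 5 we consider regression and uniclass, with $0\le\epsilon^\star\le\epsilon$ and $\eta=\epsilon-\epsilon^\star$. A *schedule* is a vector $\mathbf p\in[0,\infty)^T$. A sequence of examples is *$\mathbf p$-realizable* if there are comparators $\mathbf u_0=\mathbf w_1,\mathbf u_1,\dots,\mathbf u_T$ with

$$\delta(\mathbf u_t;\mathbf z_t)\le\epsilon^\star,\qquad \|\mathbf u_t-\mathbf u_{t-1}\|\le p_t\qquad(1\le t\le T).$$

The realizable case of [11] corresponds to $\mathbf p=(R,0,\dots,0)$.

The two problems enter our main proof only through the function

$$g(h)=\eta\quad(h\ge0)\ \ \text{(Reg.)},\qquad g(h)=\epsilon-\sqrt{(\epsilon^\star)^2-h^2}\quad(0\le h\le\epsilon^\star)\ \ \text{(Unic.)}.$$

In both cases $g$ is continuous and non-decreasing, with $g(0)=\eta$. Let $G$ be the closed set of pairs $(e,h)$ such that $h$ is in the domain of $g$ and $e\ge g(h)$. The *coordinates* of a vector $\mathbf a$ with respect to a unit vector $\mathbf v$ are $e=\mathbf a\cdot\mathbf v$ and $h=\|\mathbf a-e\mathbf v\|$.

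**Lemma 1** *(i) Suppose that PA takes a non-zero step in the unit direction $\mathbf v$ on round $t$, and that $\delta(\mathbf u;\mathbf z_t)\le\epsilon^\star$. Then the coordinates of $\mathbf u-\mathbf w_{t+1}$ lie in $G$.*

*(ii) For every point $\mathbf c$, unit vector $\mathbf v$, real $e$, and $h$ in the domain of $g$, there is an example $\mathbf z=\mathbf z(\mathbf c,\mathbf v,e,h)$ such that $\delta(\mathbf u;\mathbf z)=\epsilon^\star$ whenever $\mathbf u-\mathbf c$ has coordinates $(e,h)$. If $(e,h)\in G$, then also $\delta(\mathbf w;\mathbf z)\le\epsilon$ implies $(\mathbf w-\mathbf c)\cdot\mathbf v\ge0$.*

**Proof:** (i) For regression, negate the example if necessary so that $\mathbf v=\mathbf x_t/\|\mathbf x_t\|$. Then $\mathbf w_{t+1}\cdot\mathbf x_t=y_t-\epsilon$ and $\mathbf u\cdot\mathbf x_t\ge y_t-\epsilon^\star$, so $e\ge\eta/\|\mathbf x_t\|\ge\eta$. For uniclass, $\mathbf x_t=\mathbf w_{t+1}+\epsilon\mathbf v$, so $(\epsilon-e)^2+h^2\le(\epsilon^\star)^2$.

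(ii) Put $s=e-g(h)$. For regression take $\mathbf x=\mathbf v$ and $y=\mathbf c\cdot\mathbf v+s+\epsilon$. For uniclass take $\mathbf x=\mathbf c+(s+\epsilon)\mathbf v$. Substitution gives $\delta(\mathbf u;\mathbf z)=\epsilon^\star$. In both cases $\delta(\mathbf w;\mathbf z)\le\epsilon$ implies $(\mathbf w-\mathbf c)\cdot\mathbf v\ge s$, and $s\ge0$ on $G$. ∎

The example in (ii) does not reveal the direction of the part of $\mathbf u-\mathbf c$ orthogonal to $\mathbf v$. The adversary will use that part to store its future moves.

## 3 A Random Path with No Shortcuts

All our lower bounds on movement come from one construction. Fix orthonormal vectors $\mathbf b_1,\dots,\mathbf b_k$, a point $\mathbf c_0$, lengths $m_i\ge0$, and numbers $q_i\in[0,1]$ with $q_1=0$. Draw independent uniform signs $\sigma_i$, put $\mathbf v_0=\mathbf 0$, and define

$$\mathbf v_i=q_i\mathbf v_{i-1}+\sqrt{1-q_i^2}\;\sigma_i\mathbf b_i,\qquad \mathbf c_i=\mathbf c_{i-1}+m_i\mathbf v_i\qquad(1\le i\le k). \tag{2}$$

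Each such $\mathbf v_i$ is a unit vector in $E_i=\operatorname{span}(\mathbf b_1,\dots,\mathbf b_i)$.

**Lemma 2** *Let $\mathbf W_0$ be any fixed point. Let $\mathbf W_1,\dots,\mathbf W_k$ be random vectors such that, for each $i\ge1$, the sign $\sigma_i$ is independent of $(\mathbf W_{i-1},\sigma_1,\dots,\sigma_{i-1})$ and $(\mathbf W_i-\mathbf c_i)\cdot\mathbf v_i\ge0$. Then*

$$\mathbb E\sum_{i=1}^k\|\mathbf W_i-\mathbf W_{i-1}\|\ \ge\ \sum_{i=1}^k m_i .$$

**Proof:** We may assume that the left side is finite, so each $\mathbf W_i$ is integrable. Let $\xi_i=\mathbb E[(\mathbf W_i-\mathbf c_i)\cdot\mathbf v_i]$. Then $\xi_0=0$ and $\xi_i\ge0$. By independence, $\mathbb E[(\mathbf W_{i-1}-\mathbf c_{i-1})\cdot\mathbf v_i]=q_i\xi_{i-1}$. Hence

$$\mathbb E\|\mathbf W_i-\mathbf W_{i-1}\|\ \ge\ \mathbb E[(\mathbf W_i-\mathbf W_{i-1})\cdot\mathbf v_i]\ =\ m_i+\xi_i-q_i\xi_{i-1}\ \ge\ m_i+\xi_i-\xi_{i-1}.$$

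Summing over $i$ proves the claim. ∎

## 4 Analysis

We first describe the worst case of PA by a finite program. A *plan* for $\mathbf p$ consists of rounds $0=t_0<t_1<\dots<t_k\le T$, lengths $m_i\ge0$, and pairs $(e_i,h_i)\in G$ such that

$$a_i\le r_{i-1}+\pi_i\qquad(1\le i\le k), \tag{3}$$

where $r_0=0$ and

$$a_i=\sqrt{(e_i+m_i)^2+h_i^2},\qquad r_i=\sqrt{e_i^2+h_i^2},\qquad \pi_i=\sum_{t_{i-1}<t\le t_i}p_t .$$

Here $a_i$ and $r_i$ stand for the distances to the comparator before and after the $i$'th update. The value of the plan is $\sum_i m_i$, and the empty plan has value zero. For each choice of rounds the plans form a compact set, so the largest value $V(\mathbf p)$ is attained.

**Theorem 3** *Consider regression or uniclass with $0\le\epsilon^\star\le\epsilon$, and let $\mathbf p\in[0,\infty)^T$.*

*(a) In every dimension, PA has $M\le V(\mathbf p)$ on every $\mathbf p$-realizable sequence.*

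*(b) If $n\ge T$, there is a distribution over $\mathbf p$-realizable sequences under which every aggressive algorithm has $\mathbb E M\ge V(\mathbf p)$. This remains true if the algorithm starts at a point other than $\mathbf u_0$.*

**Proof:** For (a), let $t_i$ be the rounds on which PA moves and $m_i$ the lengths of its steps. Let $(e_i,h_i)$ be the coordinates of $\mathbf u_{t_i}-\mathbf w_{t_i+1}$ with respect to the direction of the step. These pairs lie in $G$ by Lemma 1(i). Since $a_i=\|\mathbf u_{t_i}-\mathbf w_{t_i}\|$ and $\mathbf w_{t_i}=\mathbf w_{t_{i-1}+1}$, Eq. (3) is the triangle inequality. The run thus gives a plan of value $M$.

For (b) we may assume $V(\mathbf p)>0$. We derive three properties of an optimal plan and then use them to build the distribution.

*Properties of an optimal plan.* Every optimal plan satisfies

$$a_i=r_{i-1}+\pi_i\qquad\text{for all } i, \tag{4}$$

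since otherwise we could increase $m_i$, which appears in no other constraint. If $m_i=0$ then $r_i=a_i$, and deleting the index $i$ preserves Eq. (3). We therefore fix an optimal plan with all $m_i>0$.

Second, $h_k=0$. Otherwise we could replace $h_k$ by $0$, stay in $G$, and obtain an optimal plan violating Eq. (4).

For the third property, define angles in $[0,\pi/2]$ by

$$(e_i,h_i)=r_i(\cos\alpha_i,\sin\alpha_i),\qquad (e_i+m_i,h_i)=a_i(\cos\beta_i,\sin\beta_i),$$

with $\alpha_i=0$ if $r_i=0$. Note that $\cos\beta_i>0$ and $\alpha_k=0$. We claim that

$$\cos\alpha_{i-1}\le\cos\beta_i\qquad(2\le i\le k). \tag{5}$$

For small $s>0$, replace $(m_{i-1},e_{i-1},m_i)$ by $(m_{i-1}-s,\ e_{i-1}+s,\ m_i+s)$. This preserves the value and membership in $G$. Among the quantities in Eq. (3) only $r_{i-1}$ and $a_i$ change. Their right derivatives at $s=0$ are $\cos\alpha_{i-1}$ and $\cos\beta_i$ respectively. If Eq. (5) failed, a small $s$ would give an optimal plan with $a_i<r_{i-1}+\pi_i$, contradicting Eq. (4).

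*The comparators.* By Eq. (5) we may use the construction of Eq. (2) with the lengths $m_i$ and with

$$\mathbf c_0=\mathbf u_0,\qquad q_1=0,\qquad q_i=\frac{\cos\alpha_{i-1}}{\cos\beta_i}\quad(i\ge2).$$

It needs $k\le T\le n$ dimensions. Define, backwards in time,

$$\mathbf d_{k+1}=\mathbf v_k,\qquad a_i\mathbf d_i=m_i\mathbf v_i+r_i\mathbf d_{i+1}. \tag{6}$$

We show by backward induction that $\mathbf d_{i+1}$ is a unit vector whose projection onto $E_i$ is $(\cos\alpha_i)\mathbf v_i$. This holds for $i=k$ because $\alpha_k=0$. If it holds for $i$, then $a_i\mathbf d_i$ is the sum of $(m_i+e_i)\mathbf v_i$ and a vector of length $h_i$ orthogonal to $E_i$. So $\mathbf d_i$ is a unit vector with projection $(\cos\beta_i)\mathbf v_i$ onto $E_i$. For $i\ge2$ its projection onto $E_{i-1}$ is therefore $(q_i\cos\beta_i)\mathbf v_{i-1}=(\cos\alpha_{i-1})\mathbf v_{i-1}$, which completes the induction. We have also shown that $\mathbf d_i$ has coordinates $(\cos\beta_i,\sin\beta_i)$ with respect to $\mathbf v_i$.

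For $t_{i-1}<t\le t_i$ put

$$s_t=r_{i-1}+p_{t_{i-1}+1}+\dots+p_t,\qquad \mathbf u_t=\mathbf c_{i-1}+s_t\mathbf d_i .$$

By Eq. (4), $s_t\le s_{t_i}=a_i$. By Eq. (6), $\mathbf u_{t_i}=\mathbf c_i+r_i\mathbf d_{i+1}$, which is the point where the next block starts. Hence $\|\mathbf u_t-\mathbf u_{t-1}\|=p_t$ for all $t\le t_k$.

*The examples.* For $t_{i-1}<t\le t_i$ present

$$\mathbf z_t=\mathbf z\big(\mathbf c_i,\ \mathbf v_i,\ s_t\cos\beta_i-m_i,\ s_t\sin\beta_i\big).$$

This is defined because $s_t\sin\beta_i\le h_i$. Its last two arguments are the coordinates of $\mathbf u_t-\mathbf c_i$, so $\delta(\mathbf u_t;\mathbf z_t)=\epsilon^\star$. After round $t_k$, repeat the last example and keep the comparator fixed. The sequence is $\mathbf p$-realizable for every outcome of the signs.

Although the comparators depend on future signs, the examples up to round $t_i$ depend only on $\sigma_1,\dots,\sigma_i$. Let $\mathbf W_i$ be the vector held by an aggressive algorithm after round $t_i$. Since $\mathbf z_{t_i}=\mathbf z(\mathbf c_i,\mathbf v_i,e_i,h_i)$ and $(e_i,h_i)\in G$, Lemma 1(ii) gives $(\mathbf W_i-\mathbf c_i)\cdot\mathbf v_i\ge0$. Lemma 2 and the triangle inequality now give $\mathbb EM\ge\sum_im_i=V(\mathbf p)$. ∎

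Since PA does not depend on $\mathbf p$, it is also minimax over any set of schedules, such as those with bounded total drift, bounded speed, or a bounded number of bounded jumps. We now evaluate $V$, starting with a fixed comparator. For uniclass, the initialization of [11] at an example corresponds to $R=\epsilon^\star$.

**Corollary 4** *Let $\mathbf p=(R,0,\dots,0)$. For regression with $R\ge\eta$,*

$$V(\mathbf p)=\sqrt{T^2\eta^2+T(R^2-\eta^2)}-T\eta .$$

*For uniclass with $R=\epsilon^\star$ and $\epsilon/2\le\epsilon^\star<\epsilon$, the value $V(\mathbf p)$ is at most $\epsilon\ln\frac{\epsilon}{2\eta}$ and tends to this bound as $T\to\infty$.*

**Proof:** A non-empty plan satisfies $a_1\le R$, $a_{i+1}\le r_i$, $r_k\ge\eta$, and

$$a_i^2-r_i^2=m_i^2+2e_im_i. \tag{7}$$

For regression, summing Eq. (7) and applying the Cauchy-Schwarz inequality gives $V^2/T+2\eta V\le R^2-\eta^2$. Equality holds for $k=T$, $e_i=\eta$, $m_i=m$ and $h_i^2=(T-i)(m^2+2\eta m)$, where $T(m^2+2\eta m)=R^2-\eta^2$.

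For uniclass let $F(r)=(\epsilon^2-(\epsilon^\star)^2+r^2)/(2\epsilon)$, so that $F(\epsilon^\star)=\epsilon/2$ and $F(\eta)=\eta$. Since $e_i\le r_i\le\epsilon$, the condition $e_i\ge g(h_i)$ gives $(\epsilon-e_i)^2+h_i^2\le(\epsilon^\star)^2$, that is, $e_i\ge F(r_i)$. Put $s=m_i/\epsilon$. By Eq. (7) and $F(a_i)\le\epsilon$,

$$(1+s)F(r_i)\le F(a_i)-\epsilon s^2/2\le(1-s^2/2)F(a_i)\le(1+s)\exp(-s)F(a_i).$$

Thus $m_i\le\epsilon\ln(F(a_i)/F(r_i))$, and the sum telescopes to at most $\epsilon\ln(F(\epsilon^\star)/F(\eta))$.

Conversely, let $e_0=\epsilon/2,e_1,\dots,e_T=\eta$ be equally spaced, and choose $h_i$ with $g(h_i)=e_i$. Then $F(r_i)=e_i$ for $i\ge1$. Define $m_i\ge0$ by $m_i^2+2e_im_i=2\epsilon(e_{i-1}-e_i)$. Then $F(a_i)=e_{i-1}$, so this is a plan. Its value tends to $\int_\eta^{\epsilon/2}(\epsilon/e)\,de$. ∎

For comparison, Thm. 1 of [11] bounds the cumulative uniclass loss by $(\epsilon^\star)^2/(2\eta)$. The true dependence on $1/\eta$ is logarithmic.

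Next we let the uniclass comparator drift freely. Assume $0<\epsilon^\star<\epsilon$ and write

$$\theta=\epsilon^\star/\epsilon=\sin\phi,\qquad \gamma=1/\cos\phi=1/\sqrt{1-\theta^2}.$$

For an arbitrary sequence of instances, let $P$ be the length of the shortest path from $\mathbf w_1$ that visits the balls of radius $\epsilon^\star$ around $\mathbf x_1,\mathbf x_2,\dots$ in order. An algorithm is *$\rho$-competitive* if $\mathbb EM-\rho P$ is bounded above over all finite sequences. Let $\rho_n$ be the infimum of such $\rho$ over aggressive algorithms in $\mathbb R^n$. The horizon is now unrestricted.

**Corollary 5** *For uniclass, PA satisfies $M\le\gamma P$ on every sequence, and*

$$\frac1{\sqrt{1-\theta^2}+\sqrt{2/n}}\ \le\ \rho_n\ \le\ \frac1{\sqrt{1-\theta^2}} .$$

**Proof:** The curve $e=g(h)$ lies on the circle of radius $\epsilon^\star$ around $(\epsilon,0)$. So every point of $G$ makes an angle of at most $\phi$ with the $e$-axis. Differentiating $\sqrt{e^2+h^2}$ in $e$ gives $a_i-r_i\ge m_i\cos\phi$. Summing and using Eq. (3) gives $V(\mathbf p)\le\gamma\sum_tp_t$, which proves the upper bounds.

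For the lower bound put $\kappa=\epsilon\cos\phi$. The point $\kappa(\cos\phi,\sin\phi)$ lies on the curve $e=g(h)$. Use it as $(e_i,h_i)$ on each of $n$ rounds, with $m_i=m=\kappa\sqrt{2/n}$. Then $r_i=\kappa$ and

$$a_i=a=\sqrt{\kappa^2+2\kappa m\cos\phi+m^2}\ \le\ \kappa+m\cos\phi+\frac{m^2}{2\kappa}. \tag{8}$$

This is a plan of value $nm$ for $\mathbf p=(a,a-\kappa,\dots,a-\kappa)$, and

$$\sum_tp_t\le2\kappa+nm\cos\phi=nm\big(\cos\phi+\sqrt{2/n}\big).$$

Apply Thm. 3(b) repeatedly with fresh signs, starting each repetition from the comparator's last position. Conditioned on the past, each repetition costs the algorithm at least $nm$ in expectation, wherever it stands. Many repetitions absorb any additive constant. ∎

The bound also covers comparators that suffer loss. Projecting an arbitrary path $\mathbf u_t$ onto the balls lengthens it by at most $2\sum_t\ell_{\epsilon^\star}(\mathbf u_t;\mathbf x_t)$, so $P$ is at most the length of that path plus this sum.

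## 5 A Modification for Classification

The constraints of classification are not closed under translation, so Lemma 1(ii) is unavailable. For a fixed comparator we can instead match Lemma 2 directly. Let $\mathbf w_1=\mathbf 0$ and $\epsilon=-1$, so that Eq. (1) reads $y_t(\mathbf w_{t+1}\cdot\mathbf x_t)\ge1$. For $R\ge1$, call a sequence *$R$-separable* if some $\mathbf u$ with $\|\mathbf u\|\le R$ satisfies $y_t(\mathbf u\cdot\mathbf x_t)\ge1$ for all $t$. Our upper bound refines the idea in [11] of rescaling the comparator.

**Theorem 6** *Let*

$$V=R\sqrt T\ \ \text{ if } T\le R^2,\qquad V=1+\frac{2(T-1)(R^2-1)}{T+R^2-2}\ \ \text{ if } T>R^2 .$$

*PA has $M\le V$ on every $R$-separable sequence of length $T$. If $n\ge T$, there is a distribution over such sequences under which every aggressive algorithm has $\mathbb EM\ge V$.*

**Proof:** Fix $q\ge0$ and let $D_t=\|(1+q)\mathbf u-\mathbf w_t\|^2$. Let $m_t$ be the length of PA's step on round $t$. Suppose $m_t>0$, and put $\mathbf v=y_t\mathbf x_t/\|\mathbf x_t\|$ and $s_t=1/\|\mathbf x_t\|\ge1$. Then $\mathbf w_{t+1}\cdot\mathbf v=s_t\le\mathbf u\cdot\mathbf v$, so $((1+q)\mathbf u-\mathbf w_{t+1})\cdot\mathbf v\ge qs_t$. Therefore

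$$D_t-D_{t+1}\ge m_t^2+2qs_tm_t,\qquad D_{t+1}\ge q^2. \tag{9}$$

PA moves on round 1, with $m_1=s_1\ge1$. It follows that Eq. (9) holds on passive rounds as well.

Suppose $T\le R^2$. Taking $q=0$ gives $\sum_tm_t^2\le R^2$, so $M\le R\sqrt T$. For the lower bound use Eq. (2) with $\mathbf c_0=\mathbf 0$, all $q_t=0$, and all lengths $m=R/\sqrt T\ge1$. Present $\mathbf x_t=\mathbf v_t/m$ with $y_t=1$. This sequence is $R$-separable by $\mathbf u=\mathbf c_T$. Eq. (1) says $(\mathbf w_{t+1}-\mathbf c_t)\cdot\mathbf v_t\ge0$, so Lemma 2 applies.

Suppose $T>R^2$. Take $q=(T-R^2)/(T+R^2-2)\in(0,1]$, for which

$$R^2=1+(T-1)\frac{1-q}{1+q},\qquad V=1+(T-1)(1-q). \tag{10}$$

By Eq. (9), $D_1-D_2\ge(1+2q)m_1^2\ge2m_1-1+2q$. For $t\ge2$,

$$D_t-D_{t+1}\ge m_t^2+2qm_t\ge2m_t-(1-q)^2.$$

By Eq. (10), $D_1\le(1+q)^2+(T-1)(1-q^2)$. Summing over $t$ and using $D_{T+1}\ge q^2$ gives

$$2M-1+2q-(T-1)(1-q)^2\ \le\ (1+q)^2+(T-1)(1-q^2)-q^2,$$

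which simplifies to $M\le V$.

For the lower bound use Eq. (2) with $\mathbf c_0=\mathbf 0$ and first length $1$. For $t\ge2$ take $q_t=q$ and length $1-q$. Present $\mathbf x_t=\mathbf v_t$ with $y_t=1$, and let

$$\mathbf u=\sigma_1\mathbf b_1+\sqrt{\frac{1-q}{1+q}}\ \sum_{t=2}^T\sigma_t\mathbf b_t .$$

Then $\|\mathbf u\|=R$ by Eq. (10). The sequences $\mathbf u\cdot\mathbf v_t$ and $\mathbf c_t\cdot\mathbf v_t$ both start at $1$ and obey the recursion $f_t=qf_{t-1}+1-q$, so both equal $1$ throughout. The examples are thus $R$-separable, and Eq. (1) again says $(\mathbf w_{t+1}-\mathbf c_t)\cdot\mathbf v_t\ge0$. Lemma 2 gives $\mathbb EM\ge V$. ∎

As $T\to\infty$ the value tends to $2R^2-1$. The hinge loss of PA is at most its movement, with equality on unit instances. So the bound $2R^2$ of [11] exceeds the true worst case of PA by exactly one.

## 6 Extensions

We close by showing that the high dimension and the choice of cost both matter. We use uniclass, with the notation of Corollary 5. The next theorem relies on a result of Sellke [16, Thm. 1.1]: for a universal $K\ge1$, a deterministic online algorithm visits any sequence of at most $N$ convex bodies in $\mathbb R^n$, where $N\ge2$, with movement at most $K\sqrt{n\ln N}$ times that of the shortest such path from the same starting point.

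**Theorem 7** *For every $n\ge2$ the competitive ratio of PA is exactly $\gamma$, whereas $\rho_n=O\big(\sqrt{n\ln(2n\gamma)}\big)$.*

**Proof:** Fix $m>0$ and define $\kappa$ and $a$ as in Eq. (8). Suppose the comparator $\mathbf u$ is at distance $a$ from PA's vector $\mathbf w$. Within a fixed plane, choose $\mathbf v$ so that $\mathbf u-\mathbf w$ has coordinates $(\kappa\cos\phi+m,\ \kappa\sin\phi)$. Present $\mathbf x=\mathbf w+(m+\epsilon)\mathbf v$, which is at distance $\epsilon^\star$ from $\mathbf u$. PA moves by $m$ and ends at distance $\kappa$ from $\mathbf u$. Move $\mathbf u$ directly away by $a-\kappa$ and repeat. The resulting ratio $m/(a-\kappa)$ tends to $\gamma$ as $m\to0$.

For the second claim let $N=\lceil64K^2\gamma^4n\rceil$ and $L=K\sqrt{n\ln N}$. Since $\epsilon/\eta\le2\gamma^2$, we have $N\eta\ge4L\epsilon$. Ignore rounds with zero loss. On the other rounds, give Sellke's algorithm the ball of radius $\epsilon^\star$ around $\mathbf x_t$ and follow it, restarting it after every $N$ requests.

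Each request forces a move of at least $\eta$, so a completed phase costs at least $4L\epsilon$. At a restart we are within $2\epsilon$ of the comparator. If $J$ phases are completed, then $M\le LP+2L\epsilon J\le LP+M/2$, and so $M\le2LP$. ∎

As $\gamma$ grows, PA is therefore within a factor $1+o(1)$ of optimal when $n\gg\gamma^2$, and loses an unbounded factor when $2\le n\ll\gamma^2/\ln\gamma$.

If only loss is charged, it pays to move past the boundary of the constraint. We can say exactly by how much.

**Theorem 8** *Let $\Lambda=1$ for $\theta\le1/\sqrt2$, and $\Lambda=1/(2\theta\sqrt{1-\theta^2})$ otherwise. There is a uniclass algorithm with $\sum_t\ell_\epsilon(\mathbf w_t;\mathbf x_t)\le\Lambda P$ on every sequence in every dimension. No online algorithm, even a randomized one, achieves a smaller constant in all dimensions.*

**Proof:** Let $D=\|\mathbf x_t-\mathbf w_t\|$. If $D\le\epsilon$, do not move. Otherwise choose $\psi\in(0,\pi/4)$ with $D\cos2\psi=\epsilon^\star\cos\psi$, and move towards $\mathbf x_t$ until the distance is $D'=\epsilon^\star\cos\psi$.

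Let $\|\mathbf u-\mathbf x_t\|\le\epsilon^\star$, and let $A$ and $A'$ be our distances to $\mathbf u$ before and after the move. The law of cosines gives

$$\frac{A^2}{D}-\frac{A'^2}{D'}=(D-D')\Big(1-\frac{\|\mathbf u-\mathbf x_t\|^2}{DD'}\Big)\ge(D-D')\tan^2\psi .$$

In particular $A>A'$. By the Cauchy-Schwarz inequality the left side is at most $(A-A')^2/(D-D')$. Hence

$$A-A'\ \ge\ \Gamma:=(D-D')\tan\psi=2D\sin^3\psi/\cos\psi .$$

For $\chi\in(0,\pi/2)$ put $a=\sin\psi$ and $b=\sin\chi$. Using $\cos\chi\cos\psi\le1-(a^2+b^2)/2$ and then $(a-b)^2(2a+b)\ge0$, we get

$$b(\cos\chi\cos\psi-\cos2\psi)\le b(3a^2-b^2)/2\le a^3 .$$

Multiplying by $2D/\cos\psi$ yields $\Gamma\ge(D-\epsilon^\star/\cos\chi)\sin2\chi$. With $\cos\chi=\max\{\theta,1/\sqrt2\}$ this gives $D-\epsilon\le\Lambda(A-A')$. The distance to the comparator starts at zero and the comparator's moves increase it by at most $P$ in total. This proves the upper bound.

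For the lower bound fix $\psi\in(0,\pi/4)$, define $D,D',\Gamma$ by the same formulas, and put $h=\epsilon^\star\sin\psi$. Then $D-D'=h\tan2\psi$ and $\Gamma=h/\cos2\psi-h$. In $\mathbb R^{T+1}$, with independent uniform signs, let $\mathbf c_0=\mathbf w_1$, $\mathbf d_{T+1}=\mathbf b_{T+1}$, and

$$\mathbf x_t=\mathbf c_{t-1}+D\sigma_t\mathbf b_t,\qquad \mathbf c_t=\mathbf c_{t-1}+(D-D')\sigma_t\mathbf b_t,\qquad \mathbf d_t=(\sin2\psi)\sigma_t\mathbf b_t+(\cos2\psi)\mathbf d_{t+1}.$$

The comparator $\mathbf u_t=\mathbf c_t+h\mathbf d_{t+1}=\mathbf c_{t-1}+(h+\Gamma)\mathbf d_t$ is at distance $\sqrt{D'^2+h^2}=\epsilon^\star$ from $\mathbf x_t$. Hence $P\le h+T\Gamma$. Since $\mathbf w_t$ is chosen before $\sigma_t$ is revealed, $\mathbb E[(\mathbf x_t-\mathbf w_t)\cdot\sigma_t\mathbf b_t]=D$, and each round has expected loss at least $D-\epsilon$. As $T\to\infty$, the constant must therefore be at least

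$$\frac{D-\epsilon}{\Gamma}=\frac{\theta\cos\psi-\cos2\psi}{2\theta\sin^3\psi}.$$

For $\theta>1/\sqrt2$ this equals $\Lambda$ at $\cos\psi=\theta$. For every $\theta$ it tends to $1$ as $\psi\to\pi/4$. ∎

Thus for $\theta\ge1/\sqrt2$ the loss ratio of PA exceeds the optimum by the factor $2\theta$.

The proof of Thm. 3 uses the learning problem only through Lemma 1. It therefore also applies when the requests are arbitrary closed convex sets, the comparator must enter each set, and the learner must come within distance $\eta$ of it. In that case Lemma 1 holds with $g\equiv\eta$, using half-spaces in part (ii). Some condition on the requests is necessary, however. Projections onto $T$ lines through a point at distance $R$ can travel $R\sqrt T$, while lines can be chased with competitive ratio $3$ in every dimension [6]. It remains open which families of constraints make greedy projection minimax, and what the minimax algorithm is for classification with a drifting comparator.
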